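\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,enumerate,a4wide,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\op}[1]{\text{\normalfont\scshape #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\adv}{\operatorname{adv}}
\begin{document}
\title{Buffer Overflow Management with Class Segregation\\ and Unknown Packet Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a switch with class segregation, every queue holds packets of a single value, one packet leaves per time step, and the total value sent is to be maximized. Al-Bawani and Souza showed that \op{greedy}, which always serves the most valuable non-empty queue, is 2-competitive. This algorithm is \emph{ordinal}: it needs the ranking of the queues, but not their values. We ask how far randomized ordinal algorithms can lower the factor 2 against an oblivious adversary.

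We construct such an algorithm with competitive ratio at most $2-\varepsilon_0$. The constant $\varepsilon_0>0$ is very small, but it does not depend on the number of queues, their capacities or their values. We also prove that little more is possible: for every common capacity and sufficiently many queues, no randomized ordinal algorithm is $1.89$-competitive. If the values are known, earlier results give $e/(e-1)\approx 1.582$.
\end{abstract}

\section{Introduction}
A network operator can usually say which of two classes of traffic is more important. It is much harder to say by what factor. Strict priority scheduling needs only the first kind of information, and Al-Bawani and Souza \cite{AS} proved that it earns at least half of the optimal weighted throughput for every choice of weights that agrees with the priorities. Their refined analysis reflects this property. It bounds the number of packets lost above each priority threshold, and brings in the weights only at the end.

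They also proved that no deterministic algorithm improves on the factor 2 in general. That argument uses queues of capacity one and does not cover randomized algorithms. Indeed, a randomized algorithm does much better if it is told the weights. We study how much of this improvement remains available when only the ranking is known.

\paragraph{Ordinal Algorithms: Model and Notation.} We use the model of \cite{AS}. Each queue $q$ has a capacity $B_q$ and a non-negative value, which is the value of all its packets. A time step consists of any number of arrivals followed by a send event, at which at most one stored packet is sent. A packet that finds its queue full is rejected. The benefit of an algorithm is the total value it sends, and \op{opt} denotes an optimal offline algorithm.

An online algorithm is \emph{ordinal} if it is given the capacities and a list of the queues in order of value, but not the values. A randomized ordinal algorithm \op{alg} is \emph{$c$-competitive} if $\op{opt}\le c\cdot\E[\op{alg}]$ for every finite input and all values consistent with the list. The input and the values do not depend on the random choices of \op{alg}. As in \cite{AS}, there is no additive constant.

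\paragraph{Related Work.} Suppose that there is one queue for each of the values $v_1<\dots<v_m$, and let $r=\max_i v_i/v_{i+1}$. For equal capacities, \op{greedy} is $(1+r)$-competitive \cite{AS}. Itoh and Yoshimoto \cite{IY} extended this to unequal capacities, where it is tight. Kawahara, Kobayashi and Maeda \cite{KKM} determined the exact ratio for equal capacities, which is $2-\min_{i} v_i/(v_1+\dots+v_i)$. Thus \op{greedy} has worst-case ratio 2 for every capacity. For unit capacities, every deterministic algorithm has ratio at least $2-v_m/(v_1+\dots+v_m)$ \cite{AS}.

For unit values, Azar and Litichevskey \cite{AL} reduced the problem to online bipartite matching. Their reduction works for segregated classes as well (see the proof of Lemma~\ref{lem:reduce}). Combined with the vertex-weighted matching algorithm of Aggarwal et al.\ \cite{AGKM}, it gives a randomized $e/(e-1)$-competitive algorithm. That algorithm compares randomly scaled values and is not ordinal. Bienkowski \cite{Bie} proved that $e/(e-1)$ is a lower bound for randomized algorithms as the number of queues grows, for every capacity and already for unit values. To our knowledge, $e/(e-1)$ and 2 are the best published bounds for randomized ordinal algorithms.

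Al-Bawani, Englert and Westermann \cite{AEW} studied algorithms that only compare values in two single-buffer models. They proved deterministic lower bounds of $1+1/\sqrt2$ in the FIFO model and 2 in the bounded-delay model.

\paragraph{Our Contribution.} We show that \op{greedy} is not optimal among randomized ordinal algorithms. Our algorithm \op{trust} is $(2-\varepsilon_0)$-competitive for an absolute constant $\varepsilon_0>0$, in the full model with arbitrary capacities and repeated values. The construction is meant to settle whether the factor 2 can be beaten. Its constant is far too small to matter in practice, and we do not compute it.

We then show that, for every common capacity and sufficiently many queues, no randomized ordinal algorithm is $1.89$-competitive. Hence the best worst-case ratio of such algorithms lies in $[1.89,2)$. Its exact value remains open. In particular, more than two thirds of the improvement from 2 to $e/(e-1)$ cannot be obtained from the ranking alone.

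\section{An Online Algorithm \op{trust}}
\begin{theorem}
\label{thm:upper}
There are an absolute constant $\varepsilon_0>0$ and a randomized ordinal algorithm that is $(2-\varepsilon_0)$-competitive for any number of queues and any capacities.
\end{theorem}
The idea is as follows. Sending packets ahead of their turn rescues some that \op{greedy} loses, but it may waste steps on nearly worthless classes. To come out ahead, we need a supply of packets that can be trusted to be valuable. We obtain it by simulating an algorithm that occasionally sends out of turn. Either that algorithm beats \op{greedy}, or many arrivals return to recently served queues. In the second case, the overflows show which of these queues can be trusted.

\subsection{Schedules and Markings}
Distribute the arrivals of each queue $q$ cyclically over $B_q$ \emph{lanes}. A packet is \emph{live} from its arrival until the next arrival in its lane, when it \emph{expires}. We ignore packets that are live at no send event. A \emph{schedule} sends at most one live packet per step and no packet twice.

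Order all lanes consistently with the ranking, the most valuable being the highest. Packets are compared by their lanes. A \emph{prefix} is a set of highest lanes, and we write $p\in P$ if the lane of packet $p$ belongs to the prefix $P$. Let $A(P)$ be the number of packets of $P$ sent by a schedule $A$, and let $\op{opt}(P)$ be the maximum of $A(P)$ over all schedules. The next lemma combines the reduction of \cite{AL} with the summation over thresholds used in \cite{AS}.

\begin{lemma}
\label{lem:reduce}
Suppose that a random schedule $A$ is computed online without using the values, and that $\op{opt}(P)\le c\,\E A(P)$ for all inputs and all prefixes $P$. Then there is a $c$-competitive ordinal algorithm.
\end{lemma}
\begin{proof}
Accept packets whenever possible and serve the queues that $A$ serves. By induction over the events, every queue stores at least as many packets as it has live packets unsent by $A$. So this is feasible.

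Conversely, consider any algorithm. Whenever it serves a queue $q$ holding $j$ packets, send the $j$-th most recent arrival of $q$. This packet is live because $j\le B_q$. No packet is used twice, because the number of arrivals minus $j$ never decreases and grows with each transmission. Hence \op{opt} corresponds to a schedule. Finally, the benefit of a schedule is a combination of its prefix counts with non-negative coefficients, namely the differences of consecutive values and the smallest value.
\end{proof}

The schedule \op{ref} always sends its highest live unsent packet. Let $g_t$ be the packet it sends in step $t$, if any. A packet is \emph{waiting} in step $t$ if it is live and \op{ref} has not sent it in an earlier step. It is \emph{lost} if \op{ref} never sends it.

For the analysis, fix an input and a prefix $P$. None of our online rules will depend on $P$. Step $t$ is \emph{busy} if $g_t\in P$, and \emph{idle} otherwise. A \emph{period} is a maximal interval of busy steps. Note that each packet of $P$ waits within a single period. Let $N$ be the number of busy steps, and put
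\[
\Delta=2N-\op{opt}(P).
\]
Fix a schedule \op{opt} that sends $\op{opt}(P)$ packets of $P$ and nothing else. If it sends a lost packet in step $t$, then $t$ is busy, and we call that packet the \emph{partner} of $t$.

A \emph{marking} is a randomized online rule that marks at most two waiting packets per step and no packet twice. Let $W$ be the number of lost packets of $P$ that it marks, and $Z$ the number of packets outside $P$ that it marks in busy steps. Its \emph{gain} is $\Gamma=\E[W-Z]$. A busy step is \emph{cleared} if, at its end, all packets of $P$ that wait in it are marked.

\begin{observation}
\label{obs}
We have $\Delta\ge0$, and the following hold.
\begin{enumerate}[(a)]
\item At most $\Delta$ busy steps have no partner. Of the $N$ packets $g_t\in P$, all but at most $\Delta$ are sent by \op{opt} in idle steps.
\item There are at most $\Delta$ periods.
\item A marking clears at most $W+\Delta$ steps.
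\end{enumerate}
\end{observation}
\begin{proof}
The number $\Delta$ equals the number of busy steps without a partner plus the number of packets $g_t\in P$ that \op{opt} omits. This gives (a). If $t$ has a partner, the lane of the partner has a waiting packet in step $t+1$. So the last step of a period has no partner, which gives (b). The partner of a cleared step is marked, which gives (c).
\end{proof}

Let $0<\epsilon\le1/4$. The \emph{$\epsilon$-follower} of a marking is the following schedule. In each step it selects at most one of the newly marked packets, each with probability $\epsilon$. If it selects a packet that it has not sent yet, it sends it. Otherwise it sends its highest live unsent packet. The \emph{advantage} of a schedule $A$ is $\adv(A)=\E A(P)-N$.

\begin{lemma}
\label{lem:follow}
The $\epsilon$-follower $A$ of a marking with gain $\Gamma$ satisfies
\[
(2-2\epsilon)\adv(A)\ge\epsilon\Gamma-4\epsilon^2N-2\Delta .
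\]
\end{lemma}
\begin{proof}
Let $A$ send $W_A$ lost packets of $P$ and miss $D_A$ of the packets $g_t\in P$, so that $A(P)=N+W_A-D_A$. Let it select a packet outside $P$ in $Z_A$ busy steps. Then $\E W_A\ge\epsilon\E W$ and $\E Z_A=\epsilon\E Z$.

We claim that there are at most $\Delta$ busy steps in which $A$ has no live unsent packet of $P$. Let $t$ be the last such step of a period that starts at $t_0$. The packets $g_{t_0},\dots,g_t$ arrived in this period, and before the send event of $t$ each of them was sent by $A$ or expired. So the number of such steps in the period is at most the number of these packets that expired. The latter are live only in busy steps, and the claim follows from Observation~\ref{obs}(a).

Let $I'$ count the idle steps in which $A$ has a live unsent packet of $P$, and let $I$ count those in which it sends one. Then $\E I\ge(1-2\epsilon)\E I'$, and Observation~\ref{obs}(a) gives $I'\ge D_A-\Delta$. By the claim, $A(P)\ge N-Z_A-\Delta+I$, that is, $D_A+I\le W_A+Z_A+\Delta$. Hence
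\[
(2-2\epsilon)\E D_A\le\E W_A+\E Z_A+2\Delta .
\]
Therefore $(2-2\epsilon)\adv(A)\ge(1-2\epsilon)\epsilon\E W-\epsilon\E Z-2\Delta$. The lemma follows because $W\le2N$.
\end{proof}

\subsection{Scanners and Accusations}
A \emph{scanner} keeps its own set of marks. In a \emph{move} it marks its highest unmarked waiting packet, if there is one. We use two simple facts. First, if the marks of one scanner include those of another, this remains true when both move or only the first moves. Second, a scanner that moves in every step has marked $g_t$ by the end of step $t$, so it marks exactly $N+W$ packets of $P$.

Let \op{lag} be the $\frac14$-follower of the scanner that moves twice in every step. Let $D$ be the number of packets $g_t\in P$ that \op{lag} never sends. A prefix is \emph{active} in a step if it contains a live packet that \op{ref} has not sent earlier, or one that \op{lag} has not sent earlier. Let $S$ be the number of steps in which $P$ is active.

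\begin{lemma}
\label{lem:lag}
$\E D\ge(N-2\Delta)/12-\adv(\op{lag})$ and $\E S\le3N$.
\end{lemma}
\begin{proof}
The scanner makes $2N$ moves in busy steps. Each marks a packet of $P$ or belongs to a cleared step. Thus $2N\le N+W+2(W+\Delta)$, and $W\ge(N-2\Delta)/3$. The first claim follows from $\adv(\op{lag})\ge W/4-\E D$.

In the notation of the previous proof, $S=N+I'$ and $\E I'\le2\E I$. Moreover $I\le N$, since no lost packet of $P$ is live in an idle step.
\end{proof}

Let $k\ge2$ be an integer to be fixed later, and put
\[
x=k^{-6},\qquad h=k^3 .
\]
All constants hidden in $O(\cdot)$ are absolute. Independently of everything else, each step is \emph{double} with probability $x$. The double steps are labelled $1,\dots,h$ cyclically. For $0\le i\le h$, scanner $i$ makes one move in every step, and a second move in every double step with label at most $i$. The marks of scanner $i$ include those of scanner $i-1$, and scanner $0$ marks only the packets $g_t$. We write $W_i,Z_i,\Gamma_i$ for the quantities of scanner $i$. Let $X$ be the number of double steps in which $P$ is active, so that $\E X\le3xN$.

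A busy step is \emph{$i$-empty} if the first move of scanner $i$ in it marks no packet of $P$. Such a step is also $j$-empty for $j>i$, and its partner, if any, is marked by scanner $i$. Let $U_i$ count the lost packets of $P$ that are marked by scanner $i$ but are not partners of $i$-empty steps. Put $U=\sum_{i=1}^hU_i$.

\begin{lemma}
\label{lem:U}
$\E U_i\le\Gamma_i+3x^2N+2\Delta$ for $1\le i\le h$.
\end{lemma}
\begin{proof}
If there are $Y_i$ steps that are $i$-empty, then $U_i\le W_i-Y_i+\Delta$. First moves contribute at most $Y_i$ to $Z_i$. A second move contributes only if the step is already cleared after the first move, and this event is independent of whether the step is double. By Observation~\ref{obs}(c), $\E Z_i\le\E Y_i+x(\E W_i+\Delta)$. Counting moves gives $W_i\le X$, and the lemma follows.
\end{proof}

Let $a_t$ be the packet marked by the first move of scanner $h$ in step $t$. Step $t$ is \emph{inner} if $a_t$ exists and belongs to $P$, and \emph{outer} otherwise. Inner steps are busy, and a busy step is outer exactly if it is $h$-empty. We now give an online test that recognizes most outer busy steps after a delay.

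Write $s'\prec s$ if $a_{s'}$ is lower than $a_s$, breaking ties by time. Here a missing packet $a_s$ counts as lower than all lanes. For a set $F$ of packets and a set $H$ of steps, let $\nu(H,F)$ be the largest number of packets of $F$ that a schedule can send in $H$. Step $s$ is \emph{essential} for $F$ if
\[
\nu(\{s':s'\preceq s\},F)>\nu(\{s':s'\prec s\},F).
\]
For a prefix $Q$, let $F_t(Q)$ be the set of lost packets of $Q$ that were marked by scanner $h$ and expired before the send event of step $t$. Step $s$ is \emph{accused} at step $t$ if it is essential for $F_t(Q_s)$, where $Q_s$ consists of the lanes strictly above $a_s$. These packets are live only before step $t$, so accusations can be computed online.

\begin{lemma}
\label{lem:accuse}
An accused step stays accused, and at most $U$ inner steps are ever accused. Moreover, there are numbers $K_\pi\ge1$, one for each period $\pi$, with sum
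\[
K\le U+X/h+(h+1)\Delta ,
\]
such that at any step $t$, at most $K_\pi$ of the outer steps of $\pi$ before $t$ are not accused.
\end{lemma}
\begin{proof}
We first show that a step that is essential for $F$ is essential for every $F'\supseteq F$. This is a case of Shapley's complementarity property \cite{Sha}. Let $s\notin H$, and take maximum matchings $M$ for $(H\cup\{s\},F)$ and $M'$ for $(H,F')$. Exchange their edges along the maximal alternating path that starts at $s$. Every packet on this path is reached by an edge of $M$ and so lies in $F$. We obtain matchings for $(H,F)$ and $(H\cup\{s\},F')$, whence
\[
\nu(H\cup\{s\},F)+\nu(H,F')\le\nu(H,F)+\nu(H\cup\{s\},F'),
\]
as required. In particular, accusations are permanent.

If $s$ is inner, then $Q_s\subseteq P$. So an accused inner step is essential for the set $F$ of all $W_h$ lost packets of $P$ marked by scanner $h$. At most $W_h$ steps are essential for $F$. The set $H_o$ of outer steps is an initial segment of $\prec$, so exactly $\nu(H_o,F)$ of the essential steps are outer. The partners show that $\nu(H_o,F)\ge W_h-U_h$. Hence at most $U_h$ inner steps are accused.

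If $s$ is outer, then $Q_s\supseteq P$. So $s$ is accused at $t$ if it is essential for $F_t(P)$. Each packet of $F_t(P)$ is live within a single period. Therefore $\pi$ contains exactly $\nu(H_o\cap\pi,F_t(P))$ outer steps that are essential for $F_t(P)$, all before $t$. This is at least the number of outer steps of $\pi$ whose partner has expired. It remains to bound the number of outer steps $s<t$ of $\pi$ that have no expired partner.

Let $i(s)\ge1$ be the least $i$ for which $s$ is $i$-empty. Call $s$ exceptional if it has no partner, or if scanner $i(s)-1$ ever marks its partner. All periods together contain at most $\Delta+U$ exceptional steps. Call the other steps under consideration pending. The partner of a pending step $s$ waits throughout $[s,t]$, so no step of $[s,t]$ is $(i(s)-1)$-empty.

For each $i$ that occurs, let $e_i$ be the last pending step $s$ with $i(s)=i$. Let $b_i$ be the last $(i-1)$-empty step of $\pi$ before $e_i$, or the first step of $\pi$ if there is none. All pending steps with $i(s)=i$ lie in $[b_i,e_i]$. Consider the number of waiting packets of $P$ marked by scanner $i$ but not by scanner $i-1$. It is zero before the moves of step $b_i$. It grows only through second moves in steps with label $i$, and it drops by one at the first move of each step with $i(s)=i$. So the number of pending steps with $i(s)=i$ is at most the number of steps with label $i$ in $[b_i,e_i)$.

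If $j<i$ both occur, then $e_j$ is $(i-1)$-empty, and hence $e_j\le b_i$. Thus the intervals $[b_i,e_i)$ are disjoint. Since labels are cyclic, there are at most $X_\pi/h+h$ pending steps, where $X_\pi$ counts the double steps of $\pi$. Let $K_\pi$ be this bound plus the number of exceptional steps of $\pi$, and apply Observation~\ref{obs}(b).
\end{proof}

\subsection{Trusted Steps}
An \emph{epoch} of a prefix is a maximal interval of steps in which it is active. The epochs of a lane are those of the prefix that ends with this lane. Every epoch of a lane is contained in an epoch of each lower lane. For a packet $p$ that waits in step $t$, let $\beta(p)$ be the first step of the epoch of its lane that contains $t$. This does not depend on the choice of $t$.

We use accusations in two ways. Guards protect $P$ from lanes whose epoch began long before that of $P$, and bans protect it from the remaining lanes.

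\paragraph{Guards.} Consider the dyadic intervals of steps $J=[i2^j,(i+1)2^j)$ with $j\ge1$. Let $J^+$ be the next interval of the same length, and put $b_J=\min J-|J|$. Each $J$ has a guard, which may \emph{fire} once, in a step of $J$. From that step to the end of $J^+$, it \emph{blocks} every step $t$ with
\[
\beta(a_t)<b_J\le\beta(g_t).
\]
Let $c_J$ be the largest $b_I$ over all longer dyadic intervals $I$ such that $J\subseteq I^+$ and the guard of $I$ has fired. Put $c_J=-\infty$ if there is none. The guard of $J$ fires in the first step of $J$ at which at least $k^{-8}|J|$ steps $s\in J$ with $c_J\le\beta(a_s)<b_J$ are accused.

\paragraph{Bans.} The \emph{parent} of $a_t$ is the last packet of its lane that \op{ref} sent before step $t$. Step $t$ is \emph{trusted} if it is not blocked, $a_t$ exists, and $a_t$ has a parent that was not sent by \op{lag} and has not been banned.

A packet $g_r$ is \emph{recent} in step $s>r$ if $r$ and $s$ lie in the same epoch of its lane. When a trusted step $s$ becomes accused, we consider the unbanned packets that were recent in step $s$, and \emph{ban}
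\begin{enumerate}[(1)]
\item the $k^8$ highest among those that are not above $a_s$, and
\item the $k^7$ lowest among those that are above $a_s$ but not above $g_s$.
\end{enumerate}
If a group is too small, all of it is banned. Ties are broken arbitrarily.

In each step $t$ we first process the new accusations one by one, then fire guards, and then decide whether $t$ is trusted. This decision is independent of whether $t$ is double.

\medskip
We first show that guards block few inner steps.

\begin{lemma}
\label{lem:block}
At most $6k^8U+6kX+6S/k$ inner steps are blocked.
\end{lemma}
\begin{proof}
We claim that for all $b\le e$, the number of steps $t\in[b,e]$ with $\beta(a_t)<b\le\beta(g_t)$ is at most the number of double steps in $[b,e]$. Call a packet $p$ young if $\beta(p)\ge b$. Young packets arrive in step $b$ or later, and they are above all other waiting packets. Consider the number of young waiting packets marked by scanner $h$, which is zero before step $b$. If $g_t$ is not young, no young packet waits. If $g_t$ is young, it is marked and stops waiting after step $t$. So the number grows only in double steps, by at most one, and it drops in each step counted by the claim. This proves the claim.

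Fix an epoch $[\sigma,\sigma+L)$ of $P$. Its inner steps satisfy $\beta(a_t)\ge\sigma$, and its outer steps satisfy $\beta(a_t)\le\sigma$ whenever $a_t$ exists. Let $\mathcal J$ be the family of intervals $J$ with $b_J>\sigma$ whose guard fires in this epoch. Only these guards can block its inner steps. The guard of $J$ blocks only steps of the window $[b_J,\max J^+]$, which has length $3|J|$. We distinguish three kinds of $J\in\mathcal J$.

First, suppose that $J\subseteq I^+$ for some longer $I\in\mathcal J$. Then $c_J>\sigma$, so the window of $J$ contains at least $k^{-8}|J|$ accused inner steps. Every finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence the windows of this kind, over all epochs, cover at most $6k^8U$ steps.

Second, suppose that the window contains more than $|J|/k$ double steps of the epoch. By the same argument, all such windows cover at most $6kX$ steps.

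By the claim, each remaining $J$ blocks at most $|J|/k$ steps of the epoch. For the remaining $J$, the second halves of the intervals $J^+$ are pairwise disjoint. Indeed, if those of $J^+$ and $I^+$ meet and $|J|<|I|$, then $J^+$ lies in the second half of $I^+$, so $J\subseteq I^+$. All these halves lie in $[\sigma,\sigma+3L)$, because $|J|<L$. The remaining intervals thus have total length at most $6L$. Summing over the epochs completes the proof.
\end{proof}

Consider an epoch $[\sigma,\sigma+L)$ of $P$. Every lane outside $P$ has an epoch that contains it. The lane is \emph{near} if that epoch starts after $\sigma-3L$, and \emph{far} otherwise. Near lanes are above far lanes. An outer busy step $t$ of the epoch for which $a_t$ exists is called near or far according to the lane of $a_t$.

\begin{lemma}
\label{lem:far}
The number of far steps that are not blocked is $O(k^{-8}S+kK)$.
\end{lemma}
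\begin{proof}
Fix an epoch $[\sigma,\sigma+L)$ of $P$, and let $K'$ be the sum of $K_\pi$ over its periods. The first step of an epoch is busy, so $K'\ge1$. We disregard the at most $k^{-8}L+1$ steps with $t-\sigma<k^{-8}L$. Assign every other unblocked far step $t$ to the dyadic interval $J\ni t$ with $t-\sigma<|J|\le2(t-\sigma)$. At most two intervals of each length are used. So there are $O(\log k)$ of them, of total length $O(L)$.

If $t$ is assigned to $J$, then
\[
\beta(a_t)\le\sigma-3L<b_J<\sigma\le\beta(g_t).
\]
Since $t$ is not blocked, the guard of $J$ has not fired by step $t$. Moreover $\beta(a_t)\ge c_J$, because $c_J<b_J$ and otherwise the guard that defines $c_J$ would block $t$. Hence every step assigned to $J$ counts towards firing its guard once it is accused.

At the last step assigned to $J$, fewer than $k^{-8}|J|$ of the earlier ones are therefore accused. By Lemma~\ref{lem:accuse}, at most $K'$ are not accused. So $J$ receives at most $k^{-8}|J|+K'+1$ steps. Sum over all $J$ and all epochs.
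\end{proof}

Let $T^+$ count the trusted inner steps, and $T^-$ the trusted outer busy steps. We collect all error terms in
\[
\mathcal E=N/k+k^8\,\E U+k^{11}\Delta .
\]

\begin{lemma}
\label{lem:trust}
$\E T^+\ge\E D-O(\mathcal E)$ and $\E T^-=O(x\mathcal E)$.
\end{lemma}
\begin{proof}
If $t$ is trusted, the parent $g_r$ of $a_t$ is recent in step $t$. Indeed, \op{lag} holds it unsent from step $r$ until it expires, and from then until step $t$ its lane has a waiting packet.

Fix an epoch $[\sigma,\sigma+L)$ of $P$ and a period $\pi$ in it. Let $C_\pi$ be the set of packets of near lanes that are recent in a step of $\pi$. This set is the same for all steps of $\pi$, since \op{ref} sends only packets of $P$ during $\pi$. It contains the parent of $a_t$ for every trusted near step $t\in\pi$. Its members were sent by \op{ref} in $(\sigma-3L,\sigma+L)$, so the union of the sets $C_\pi$ over the epoch has at most $4L$ members.

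A trusted near step $s\in\pi$ has type 1 if rule (1) bans $k^8$ members of $C_\pi$ on its accusation. Otherwise it has type 2 if rule (2) bans $k^7$ members of $C_\pi$. All other trusted near steps, including those never accused, have type 3. In total there are at most $4k^{-8}S$ steps of type 1 and $4k^{-7}S$ steps of type 2.

Every unbanned member of $C_\pi$ is eligible under one of the two rules. Rule (1) takes members of $C_\pi$ before packets of far lanes, and rule (2) takes them before packets of $P$. So once a step of type 3 is accused, all of $C_\pi$ is banned. This cannot have happened when the last trusted near step of $\pi$ is classified. By Lemma~\ref{lem:accuse}, $\pi$ thus has at most $K_\pi+1$ steps of type 3, and there are at most $2K$ in total.

We have $\E S\le 3N$ and $\E K=O(k^{-8}\mathcal E)$. Together with Lemma~\ref{lem:far}, this shows that the expected number of trusted steps that are far or have type 1 or 3 is $O(k^{-7}\mathcal E)$. Type 2 contributes $O(k^{-7}N)=O(x\mathcal E)$. This proves the second claim.

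Next we count the banned packets of $P$. An accused idle step bans none, and neither does a step of type 2. Any other trusted outer busy step bans at most $k^7$. Each of the at most $U$ accused inner steps bans at most $2k^8$. The expected number is therefore $O(\mathcal E)$.

Finally, let $p$ be one of the $D$ packets that \op{lag} misses. Both \op{ref} and \op{lag} eventually send the last packet of every lane. So \op{ref} sends another packet of the lane of $p$ after $p$; let $p'$ be the first. Scanner $h$ marks $p'$ in some busy step $t$. For all but at most $X$ choices of $p$ it does so in a first move, and then $a_t=p'$ has parent $p$. This inner step is trusted unless it is blocked or $p$ is banned. Different packets $p$ give different steps, so Lemma~\ref{lem:block} yields the first claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $y=x/24$ and define one more marking. If step $t$ is trusted and double, it first marks $a_t$. Then, in every step, it makes a move with probability $1-y$. By induction its marks are among those of scanner $h$, so it has never marked $a_t$ before step $t$. Let $W_*,Z_*,\Gamma_*$ be its quantities.

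Let $Y$ count the busy steps in which all waiting packets of $P$ are marked just before the optional move. Then $Y\le W_*+\Delta$ by Observation~\ref{obs}(c). Counting the marks outside and inside $P$ gives
\[
\E Z_*\le(1-y)\E Y+x\E T^-,\qquad x\E T^++(1-y)(N-\E Y)\le N+\E W_* .
\]
The second inequality implies $2\E W_*\ge x\E T^+-yN-\Delta$. With the first, we get
\[
\Gamma_*\ge y\E W_*-x\E T^--\Delta\ge\frac{x^2}{48}\Big(\E T^+-\frac N{24}\Big)-x\E T^--2\Delta .
\]
By Lemmas~\ref{lem:lag} and~\ref{lem:trust}, there is an absolute constant $C>0$ such that
\[
48k^{12}\Gamma_*+\adv(\op{lag})\ge N/24-C\mathcal E-97k^{12}\Delta .
\]
Lemma~\ref{lem:U} gives $\mathcal E\le4N/k+k^8\sum_{i=1}^h\Gamma_i+3k^{11}\Delta$. Now fix $k\ge192C$. Then
\[
48k^{12}\Gamma_*+Ck^8\sum_{i=1}^h\Gamma_i+\adv(\op{lag})\ge N/48-98k^{12}\Delta .
\]
Apply Lemma~\ref{lem:follow} to these $h+1$ markings with a sufficiently small constant $\epsilon$. Let $A_1,\dots,A_{h+2}$ be their $\epsilon$-followers together with \op{lag}. We obtain positive absolute constants $\lambda_j$ and $C'$ with
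\[
\sum_j\lambda_j\adv(A_j)\ge N/96-C'\Delta .
\]
Choose $\theta>0$ with $\theta\sum_j\lambda_j\le1$ and $2\theta C'\le1$. At the outset, \op{trust} picks $A_j$ with probability $\theta\lambda_j$, and \op{ref} with the remaining probability. For every input and every prefix $P$,
\[
2\,\E\,\op{trust}(P)\ge2N+\frac{\theta N}{48}-\Delta=\op{opt}(P)+\frac{\theta N}{48}\ge\Big(1+\frac{\theta}{96}\Big)\op{opt}(P).
\]
The theorem follows from Lemma~\ref{lem:reduce}.
\end{proof}

\section{A Lower Bound}
\begin{theorem}
\label{thm:lower}
There is an $m_0$ such that for all $m\ge m_0$ and all $B\ge1$, no randomized ordinal algorithm for $m$ queues of capacity $B$ is $1.89$-competitive. This holds even if the values are required to be positive and distinct.
\end{theorem}
From Bienkowski \cite{Bie} we take the use of expected loads, delayed refills and recursively composed strategies. In addition, each of our recursive calls works on new queues and decides afterwards which of them are valuable. If it declares them worthless, the offline algorithm can spend the duration of the call on older queues. The notation of this section is independent of the previous one.

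Consider a game between an adversary and a server on an ordered list of queues, each with a non-negative \emph{level}. The list is initially empty. The adversary has three kinds of moves.
\begin{enumerate}[(1)]
\item It \emph{opens} a queue of level 0 at any position of the list.
\item It calls a \emph{round}, in which the server raises levels by a total of at most 1.
\item It \emph{refills} a queue, which resets its level to 0.
\end{enumerate}
At the end, the adversary \emph{keeps} some number of highest queues, possibly none, and \emph{drops} the rest. It must pay for each refill of a kept queue with a separate round, which lies between this refill and the preceding opening or refill of that queue.

Let $T$ be the number of rounds and $R$ the number of refills of kept queues. Let $X$ be the total amount by which the server raised levels, and $X^+$ the part of it spent on kept queues. Let $\ell_q$ be the final level of queue $q$.

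The game $\mathcal G(a,s,G)$ has parameters $a>0$ and $s\in\mathbb R$, and a convex function $G$ on $[0,\infty)$ with finitely many linear pieces. We require that the first piece has a slope $g\in(0,1)$ and includes $[0,a/g]$. The adversary's payoff is
\begin{equation}
\label{eq:payoff}
aR+\sum_{q\text{ kept}}G(\ell_q)-X^++(1-g)(X-sT).
\end{equation}
The game is \emph{winnable} if, for some $\delta>0$, a strategy with a bounded number of moves guarantees a payoff of at least $\delta$.

\begin{lemma}
\label{lem:game}
Let $\gamma,g\in(0,1)$ and $G(\ell)=g\ell-(1-\gamma)$. If $\mathcal G(\gamma,1,G)$ is winnable, then Theorem~\ref{thm:lower} holds with $1/\gamma$ in place of $1.89$.
\end{lemma}
\begin{proof}
Suppose that the strategy makes at most $M$ moves, and let $m\ge2^M$. Realize each opened queue as the middle one of the unused queues in the required gap of the ranking. Opening or refilling means that $B$ packets arrive at the queue. A round consists of $B$ send events. The level of a queue is the expected number of packets that \op{alg} has sent from it since its last arrivals, divided by $B$. As \op{alg} is online and ordinal, this defines a server. The resulting input does not depend on the outcomes of its random choices.

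Suppose that $n$ queues are kept. Give value 1 to a set of highest queues that contains all kept and no dropped queues, and value 0 to the others. After its last arrivals a queue yields at most $B$ packets, so $\E[\op{alg}]\le B(X^+-\sum_{q\text{ kept}}\ell_q+n)$. An offline algorithm \op{adv} empties a kept queue during each round that pays for one of its refills, and sends the remaining packets at the end. It earns $B(n+R)$. Since $X\le T$ and $g<1$,
\[
\frac{\gamma\cdot\op{adv}-\E[\op{alg}]}{B}\ge\gamma R+\sum_{q\text{ kept}}(\ell_q-1+\gamma)-X^+\ge\delta .
\]
The left side is linear in the values. So it stays positive when we perturb them to be positive and distinct.
\end{proof}

The next lemma is the recursive step. The adversary starts by evaluating its queues with a function that is larger than $G$. It then uses the profits of recursive calls to deform this function slowly into $G$.

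Consider a game $\mathcal G(a,s,G)$ with $G(0)\le0$. Let $0<\eta<a$ and $b=a-\eta$. Put $y_0=b/g$, and define $y_1\ge a/g$ by $G(y_1)=a$. For $y\in[y_0,y_1]$ let $g_y=b/y\le g$ and
\[
G_y(\ell)=\begin{cases}G(y)-g_y(y-\ell)&\text{if }\ell\le y,\\ G(\ell)&\text{if }\ell\ge y,\end{cases}
\qquad
\mathcal G_y=\mathcal G\Big(b,\ s-\frac{\eta}{1-g_y},\ G_y\Big).
\]
The function $G_y$ is convex with slope $g_y$ on $[0,b/g_y]$, so $\mathcal G_y$ is a game of the required form. Note that $G_{y_0}=G$ and $G_{y_1}(0)=\eta$.

\begin{lemma}
\label{lem:deform}
If $\mathcal G_y$ is winnable for every $y\in[y_0,y_1]$, then $\mathcal G(a,s,G)$ is winnable.
\end{lemma}
\begin{proof}
Both $g_y$ and $G_y(\ell)$ are Lipschitz in $y$, uniformly in $\ell$. So a winning strategy for $\mathcal G_y$ also wins, with half the margin, for all nearby parameters. By compactness, there are $M$ and $\delta>0$ such that every $\mathcal G_y$ has a strategy with at most $M$ moves and payoff at least $\delta$.

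The adversary opens $n$ queues, where $n$ is large, keeps them provisionally, and sets $y=y_1$. It then plays in phases. In a phase it runs the strategy for $\mathcal G_y$ on new queues, placed below all kept and above all dropped queues, and it keeps those that the strategy keeps. Suppose that this run has $T'$ rounds and pays for $R'$ refills. The adversary uses the other $T'-R'$ rounds to pay for refills of $T'-R'$ distinct older kept queues of level at most $y$. If there are too few such queues, it stops instead. We track
\[
\Phi_y=aR+\sum_{q\text{ kept}}G_y(\ell_q)-X^++(1-g_y)(X-sT),
\]
which is initially $\eta n$.

Consider a complete phase. Raising an older kept queue by $z$ changes $\Phi_y$ by at least $g_yz-z+(1-g_y)z=0$. Raising a previously dropped queue does not decrease $\Phi_y$ either. Each of the $T'-R'$ final refills adds at least $a-b=\eta$. Hence, with primes referring to the run on the new queues, $\Phi_y$ grows by at least
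\[
bR'+\eta T'+\sum_{q\text{ new, kept}}G_y(\ell_q)-X'^{+}+(1-g_y)(X'-sT').
\]
This is the payoff of the run in $\mathcal G_y$, so it is at least $\delta$.

After $j$ phases, $\Phi_y$ is Lipschitz in $y$ with constant $\Lambda(n+j)$, for some $\Lambda$ independent of $n$ and $j$. At the end of phase $j$ the adversary lowers $y$ by $\delta/(\Lambda(n+j))$, but not below $y_0$, and stops if $y=y_0$. This maintains $\Phi_y\ge\eta n$. Since the harmonic series diverges, the number of phases is bounded.

If the adversary stops at $y=y_0$, its payoff is $\Phi_{y_0}\ge\eta n$. Otherwise it stops in an incomplete phase. Then $\Phi_y\ge\eta(n-M)$, and at most $2M$ kept queues have level at most $y$. If $X-sT\ge1$, it drops all queues and receives at least $1-g$. If $X-sT<1$, it retains the kept queues. As $G_y-G\le\eta-G(0)$ and $0\le g-g_y\le1$, its payoff \eqref{eq:payoff} is then at least
\[
\eta(n-M)-2M(\eta-G(0))-1 ,
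\]
which exceeds 1 for large $n$.
\end{proof}

To iterate this lemma, put $\mu=0.9$ and define, for $0\le u<1$,
\[
\varphi(u)=\int_0^u\min\Big\{\frac{\mu}{(1-w)^2},\ 1+\frac{\mu}{1-w}\Big\}\,dw .
\]
Thus
\begin{equation}
\label{eq:phi}
\varphi(u)\le\frac{\mu u}{1-u}\qquad\text{and}\qquad\varphi'(u)\le1+\frac{\mu}{1-u}.
\end{equation}

\begin{lemma}
\label{lem:invariant}
Let $\eta>0$ and let $a/\eta$ be a positive integer. The game $\mathcal G(a,s,G)$ is winnable if
\begin{equation}
\label{eq:inv}
\mu\Big(s+\frac{\eta}{1-g}\Big)+a-G(z)<z\,\varphi(a/z)\qquad\text{for all }z\ge a/g\text{ with }G(z)\le a .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $a/\eta$. If $G(0)>0$, the adversary wins by opening one queue. So let $G(0)\le0$, in which case \eqref{eq:inv} applies to $z=a/g$. If $a=\eta$, this instance and \eqref{eq:phi} give $s<0$, and the adversary wins by calling one round.

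Let $a>\eta$. By Lemma~\ref{lem:deform}, it suffices to verify \eqref{eq:inv} for every game $\mathcal G_y$. Since $G_y=G$ on $[y,\infty)$, it is enough to prove that
\begin{equation}
\label{eq:child}
\mu s+b-G(z)<z\,\varphi(b/z)\qquad\text{for all }z\ge b/g\text{ with }G(z)\le b .
\end{equation}
If $z\ge a/g$, then \eqref{eq:phi} gives $z\varphi(a/z)-z\varphi(b/z)\le\eta+\mu\eta/(1-g)$, and \eqref{eq:child} follows from \eqref{eq:inv} at $z$.

If $b/g\le z<a/g$, put $d=a-gz\in(0,\eta]$. Then $G(a/g)=G(z)+d$, and by \eqref{eq:phi},
\begin{align*}
\frac ag\,\varphi(g)-z\varphi(b/z)&=\frac dg\,\varphi(g)+z\big(\varphi(g)-\varphi(b/z)\big)\\
&\le\frac{\mu d}{1-g}+(\eta-d)\Big(1+\frac{\mu}{1-g}\Big)=\frac{\mu\eta}{1-g}+\eta-d .
\end{align*}
Now \eqref{eq:child} follows from \eqref{eq:inv} at $a/g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first show that $1+\varphi(u)\ge3.592\,u$ for $0\le u<1$. The first term in the definition of $\varphi$ is the smaller one exactly when $\mu w\le(1-w)^2$, that is, when $w\le0.4$. So $\varphi(0.4)=0.6$, and $\varphi'\le2.5$ on $[0,0.4]$. For $u\le0.4$ this gives $1+\varphi(u)\ge0.6+2.5u\ge4u$. For $u\ge0.4$ we use $\ln1.728>0.5469$ and $\ln w\le w-1$ to get
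\begin{align*}
1+\varphi(u)&=1.2+u+0.9\ln\frac{1.728}{2.88(1-u)}\\
&\ge1.2+u+0.9\big(1.5469-2.88(1-u)\big)\ge3.592\,u .
\end{align*}
Let $\gamma=1/1.89$ and $G(\ell)=g\ell-(1-\gamma)$. For $\mathcal G(\gamma,1,G)$, condition \eqref{eq:inv} reads
\[
1.9+\frac{\mu\eta}{1-g}+(1-g)z<z\big(1+\varphi(\gamma/z)\big)\qquad\text{for }\gamma/g\le z\le1/g .
\]
The right side is at least $3.592\,\gamma>1.9005$. So the condition holds for $g=1-10^{-4}$ and $\eta=10^{-8}\gamma$. The game is winnable by Lemma~\ref{lem:invariant}, and Lemma~\ref{lem:game} completes the proof.
\end{proof}

\end{document}
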